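# The power of linear programming for Min-CSPs: a dichotomy for arbitrary binary templates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a structure $B$, the problem $\mathrm{MinCSP}(B)$ asks for a minimum-weight set of constraints whose removal makes an instance satisfiable in $B$. For finite $B$ it is known that this problem is either solved by the basic linear programming relaxation (BLP) or is NP-hard.

We prove such a dichotomy for every structure with finitely many unary and binary relations. The structure may be infinite and need not be $\omega$-categorical, and its satisfiability problem may be undecidable. Moreover, for each signature all but finitely many of these problems are NP-hard, even to approximate. Each remaining problem is solved by BLP over a finite set of labels whose size is bounded in terms of the signature.

The same classification holds for the resilience, under bag semantics, of all homomorphism-closed queries on graph databases, including all Datalog queries. It fails once cost functions may take three values instead of two.

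## 1 Introduction

The exact optimization of finite-valued constraint problems is well understood when the domain is finite. Thapper and Živný [17] characterized the languages solved by BLP. Kolmogorov [13] showed that a single binary fractional polymorphism suffices, and Thapper and Živný [18] showed that all other languages are NP-hard.

Many natural problems need an infinite domain. Examples are deleting arcs to make a digraph acyclic, to make it homomorphic to a directed path, or to destroy all walks whose labels belong to a given context-free language. Each is $\mathrm{MinCSP}(B)$ for some infinite $B$. For satisfiability no classification of infinite structures is possible, since every computational problem is polynomial-time equivalent to one of the form $\mathrm{CSP}(B)$ [5]. Classification programmes for infinite domains therefore assume that $B$ is $\omega$-categorical, or impose stronger conditions.

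Our **main contribution** is to show that optimization needs no such assumption when the relations have arity at most two. For every $B$, either $\mathrm{MinCSP}(B)$ is NP-hard, or it is a finite-domain problem solved by BLP. In the second case the number of labels is bounded by a function of the signature alone. Thus, although a signature with one binary symbol already gives uncountably many problems, only finitely many of them escape NP-hardness.

The result covers every class of finite structures that is closed under inverse homomorphisms. In database terms, it classifies the *resilience* of every homomorphism-closed query on graph databases. We do not settle signatures of higher arity, or instances in which all weights must equal one (set semantics).

**Related work** Lewis and Yannakakis [15] proved that vertex deletion is NP-hard for every nontrivial hereditary graph property. Edge deletion is less uniform [19]. A broad hardness theorem, for undirected monotone properties that hold in all bipartite graphs, is given in [1].

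Resilience was introduced in [9]. Under bag semantics, dichotomies are known for self-join-free conjunctive queries [16], for incidence-acyclic unions of conjunctive queries and two-way regular path queries [8], and for unions of conjunctive queries over one binary relation [7]; see also [3]. A dichotomy for all unions of conjunctive queries is conjectured in [8]. These results rely on the syntax of the query, or on a finite or $\omega$-categorical template. For probabilistic query evaluation, arbitrary homomorphism-closed queries of arity two were treated in [2].

Our proof borrows several ideas. Orienting pairs of labels goes back to the classification of conservative languages [14], [13, Section 4], and extreme pairs are central in [18]. The use of geodesic intervals to obtain hardness is modelled on work on minimum 0-extensions [12]. Our types are the maximal types of positive logic [4, 6]. The bound on the number of types (Theorem 12) is the step that needs costs in $\{0,1\}$.

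## 2 Background and statement of the results

Fix a finite signature $\sigma$ of unary and binary relation symbols. All structures are nonempty $\sigma$-structures. An *atom* is an expression $R(v)$ or $R(v,w)$, where $v=w$ is allowed. We view a finite structure as a set of variables together with a set of atoms.

**Definition 1.** *Let $\mathcal C$ be a nonempty class of finite structures that is closed under inverse homomorphisms: if $A\to A'$ and $A'\in\mathcal C$ then $A\in\mathcal C$. An instance of $\mathrm{Del}(\mathcal C)$ is a finite structure $A$ with a positive integer weight on each atom. The goal is to compute $\mathrm{del}_{\mathcal C}(A)$, the least total weight of a set of atoms whose removal puts $A$ into $\mathcal C$.*

If $\mathcal C$ is the class $\mathrm{CSP}(B)$ of finite structures that map homomorphically to $B$, then $\mathrm{Del}(\mathcal C)$ is $\mathrm{MinCSP}(B)$. This is the valued CSP whose cost functions are $0$ on the tuples of a relation of $B$ and $1$ elsewhere. If $\mathcal C$ consists of the databases that falsify a homomorphism-closed Boolean query, then $\mathrm{Del}(\mathcal C)$ is the resilience problem of that query under bag semantics. Our algorithms accept weights in binary, and our hardness results hold for weights in unary.

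**Finite domains** The known classification is the following. We use it only in Section 4.

**Theorem 2** ([13, 17, 18])**.** *A finite-valued language on a finite domain is solved by BLP if it admits a binary symmetric fractional polymorphism, and is NP-hard otherwise.*

**Tables and the LP relaxation** A *bundle* is a set of atoms of the form $R(v,w)$ or $R(w,v)$, for two fixed distinct variables $v,w$. A *table* consists of:

- a finite set $T$ of labels;
- for each label, a set of allowed one-variable atoms;
- for each ordered pair of labels, a nonempty family of allowed bundles, closed under subsets. Exchanging the labels corresponds to exchanging $v$ and $w$.

Let $\mathcal C(T)$ be the class of finite structures whose variables can be labelled so that all one-variable atoms and all bundles are allowed.

For a weighted structure $A$, let $c_v(\alpha)$ be the weight of the one-variable atoms on $v$ that label $\alpha$ does not allow. Let $c_{vw}(\alpha,\beta)$ be the least weight that must be removed from the bundle between $v$ and $w$ to make it allowed for $(\alpha,\beta)$. The least cost of putting $A$ into $\mathcal C(T)$ is
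$$\min_{(\alpha_v)}\ \sum_v c_v(\alpha_v)+\sum_{\{v,w\}}c_{vw}(\alpha_v,\alpha_w). \tag{1}$$
BLP minimizes the expectation of the same sum over distributions $\mu_v$ on $T$ and $\mu_{vw}$ on $T^2$, where $\mu_{vw}$ has marginals $\mu_v$ and $\mu_w$. We say that BLP *solves* the table if its value equals (1) for every $A$.

Our main result is the following.

**Theorem 3.** *There is a finite set $\mathfrak T(\sigma)$ of tables, each solved by BLP, such that every class $\mathcal C$ as in Definition 1 satisfies one of the following.*

*(a) $\mathcal C$ is a union of classes $\mathcal C(T)$ with $T\in\mathfrak T(\sigma)$. Then $\mathrm{del}_{\mathcal C}$ is the minimum of the corresponding BLP values, and is computable in polynomial time.*

*(b) For some $\varepsilon>0$, it is NP-hard to approximate $\mathrm{del}_{\mathcal C}(A)$ to within $\varepsilon$ times the total weight of $A$.*

**Corollary 4.** *For every structure $B$, $\mathrm{MinCSP}(B)$ is in P or is NP-hard. The same holds for the resilience of every homomorphism-closed query over $\sigma$. Up to equivalence, all but finitely many of these problems are NP-hard.*

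For queries that can be evaluated in polynomial time, such as Datalog queries and context-free path queries, the hard cases are NP-complete.

**Three-valued cost functions** As a complement, we show that the result depends on the cost functions having only two values.

**Theorem 5.** *For every $W\subseteq\mathbb N$ there is a language of three unary and binary cost functions on a countable domain, with values in $\{0,1,2\}$, whose valued CSP is polynomial-time Turing equivalent to $\{1^i\mid i\in W\}$.*

For undecidable $W$ this problem is not in P, and it is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 3 Proof of Theorem 3

Most of the proof concerns a single structure $B$ with domain $D$. Passing to an elementary extension changes neither $\mathrm{CSP}(B)$ nor the optimum of any instance, so we assume that $B$ is $\omega$-saturated. Thus a finitely satisfiable family of formulas, in finitely many variables and parameters, is satisfiable. We refer to this as *compactness*.

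**Closed sets and types** A *pp-formula* is an existentially quantified conjunction of atoms. For a finite set $S$ of variables, a function $f:D^S\to\mathbb Q$ is *expressible* if
$$f(x)=c+\min_y\sum_t\lambda_t\,[\,t\text{ is false at }(x,y)\,],$$
where $t$ ranges over finitely many atoms, $c\in\mathbb Q$ and $\lambda_t\in\mathbb Q_{\ge0}$. Such a function takes finitely many values, and each set $\{f\le c'\}$ is a finite union of pp-definable sets. The *cost* of a pp-formula is the expressible function obtained from its atoms with $c=0$ and all $\lambda_t=1$.

The set of minimizers of an expressible function is called *optimal*. A nonempty intersection of optimal sets is *closed*. A minimal closed subset of $D^S$ is a *type on $S$*.

A minimization over an optimal set can be replaced by an unrestricted one, by adding a large multiple of the function that defines the set. We use this without further comment.

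**Proposition 6.**

*(a) Closed sets are preserved by nonempty intersections, by projections, by adding dummy variables, and by passing to the minimizers of an expressible function. Optimal sets are preserved by the same operations, with finite intersections.*

*(b) Every closed set contains a type. Expressible functions are constant on types. A closed set that meets a type contains it, and so does a pp-definable set.*

*(c) A type is the intersection of the pp-definable sets containing it. If it is disjoint from a closed set $X$, then so is one of these sets.*

*(d) The projection of a type is a type. Types on $S$ and $S'$ with the same projection to $S\cap S'$ have a common extension to a type on $S\cup S'$.*

*Proof.* (a) For optimal sets, use weighted sums and minimization. A closed set $X$ is therefore the intersection of a downward directed family of optimal sets $X_i$. By compactness, its projection is the intersection of the projections of the $X_i$. Also $\min_Xf=\min_{X_i}f$ for some $i$, and then $\operatorname{argmin}_Xf=X\cap\operatorname{argmin}_{X_i}f$.

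(b) Types exist by compactness and Zorn's lemma. The rest follows from (a) and minimality, since nonempty pp-definable sets are optimal.

(c) An optimal set containing a type is a finite union of pp-definable sets. One of them meets the type and hence contains it. The second claim follows by compactness.

(d) The projection of a type $\alpha$ contains a type $\beta$. The tuples of $\alpha$ that project into $\beta$ form a closed set, which must be $\alpha$. For the second claim, a tuple in the common projection extends to both types. So the tuples that lie in both form a closed set. $\square$

We write $\alpha\in K$ if the type $\alpha$ is contained in the closed set $K$, and we often identify $K$ with its set of types. We write $\alpha|_S$ for the projection of $\alpha$ to $S$.

By (b) and (d), if a tuple $q$ lies in a type and a pp-formula $\chi(q,z)$ has a solution $z$, then it has one for which $(q,z)$ lies in a type.

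**Extreme pairs** Two distinct types form an *extreme pair* if they are the only types in some closed set. The projection of an extreme pair is an extreme pair or a single type. By Proposition 6(c), every rational function on an extreme pair is the restriction of an expressible function.

**Lemma 7.** *Let $K$ be closed, and let $f$ be an expressible function whose values on the types of $K$ are exactly $0$ and $1$. Every $\beta\in K$ with $f(\beta)=1$ belongs to an extreme pair $\{\alpha,\beta\}\subseteq K$ with $f(\alpha)=0$.*

*Proof.* By compactness and Zorn's lemma, we may assume that $K$ is minimal among the closed sets that contain $\beta$ and meet $\{f\le0\}$. Put $M=\operatorname{argmin}_Kf$.

Let $g\ge0$ be expressible with $g(\beta)=0$, and put $t=\min_Mg$. The minimizers of $g+tf$ on $K$ contain $\beta$ and meet $M$, so $g+tf$ is constant on $K$. Thus $g$ vanishes on all types of $K$ outside $M$, and is constant on $M$. Proposition 6(c) now shows that $\beta$ is the only type of $K$ outside $M$. It also gives such a $g$ with $t>0$.

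Suppose that $\alpha,\alpha'\in M$ are distinct. Take an expressible $h\ge0$ with $h(\alpha)=0<h(\alpha')$. The minimizers of $h+(h(\beta)/t)g$ on $K$ contain $\alpha$ and $\beta$ but not $\alpha'$. This contradicts minimality. $\square$

We will often apply the lemma to the cost of one atom. This gives:

> **(S)** Suppose that $\zeta\in K$ satisfies a set $F_0$ of atoms but not the atom $t$, and that some type in $K$ satisfies $F_0\cup\{t\}$. Then there is an extreme pair $\{\zeta,\zeta'\}\subseteq K$ in which $\zeta'$ satisfies $F_0\cup\{t\}$.

**Definition 8.** *Fix a countably infinite supply of variables. An* orientation *directs every extreme pair on every finite set of variables, so that $\alpha\to\beta$ implies $\alpha|_S\to\beta|_S$ whenever $\alpha|_S\ne\beta|_S$. We call $B$* orientable *if an orientation exists.*

An orientation need not be invariant under renaming variables. Reversing all directions gives another orientation.

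For disjoint $S,S'$ and an expressible $f$ on $S\cup S'$, let $\bar f(\alpha,\beta)$ be the minimum of $f$ over the types that project to $\alpha$ on $S$ and to $\beta$ on $S'$. Such types exist by Proposition 6(d).

**Lemma 9.** *In an orientation, $\alpha\to\alpha'$ and $\beta\to\beta'$ imply*
$$\bar f(\alpha,\beta)+\bar f(\alpha',\beta')\le\bar f(\alpha,\beta')+\bar f(\alpha',\beta). \tag{2}$$

*Proof.* Suppose not. Consider the closed set of types that project into both extreme pairs. Add functions of the two projections to $f$, so that its minimizers on this set project exactly to $(\alpha,\beta')$ and $(\alpha',\beta)$. Lemma 7 gives an extreme pair with one type of each kind. Neither direction of this pair is compatible with both projections. $\square$

### 3.1 Proof overview: main theorems

We will prove the following four statements. Let $\mathrm{mc}(G)$ be the size of a maximum cut of a graph $G=(V,E)$.

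**Theorem 10.** *Suppose that $B$ is not orientable. Then there are a finite set $\Sigma$ of pp-sentences false in $B$, positive integers $\lambda,\ell$, and a polynomial-time map from graphs $G$ to instances $A_G$ of total weight $O(|E|)$, with the following property. In every structure in which all sentences of $\Sigma$ are false, the optimum of $A_G$ is at least $\lambda|E|-\ell\cdot\mathrm{mc}(G)$. In $B$ it equals this number.*

**Theorem 11.** *Suppose that $B$ is orientable. Given types on all variables and on all pairs of variables of a finite set $V$, compatible under projection, there is a type on $V$ that extends them.*

**Theorem 12.** *If $B$ is orientable, then the number of types on one variable is at most a number $N(\sigma)$ that depends only on $\sigma$.*

For orientable $B$, define a table $T_B$ as follows. Its labels are the types on one variable, and a label allows the atoms that it satisfies. A bundle is allowed for $(\alpha,\beta)$ if some type on two variables that projects to $\alpha$ and $\beta$ satisfies it. The optimum of any instance is attained on a type. Together with Theorem 11, this shows that the optimum in $B$ equals (1). In particular, $\mathrm{CSP}(B)=\mathcal C(T_B)$.

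**Theorem 13.** *If $B$ is orientable, then BLP solves $T_B$.*

These statements imply Theorem 3. Let $\mathfrak T(\sigma)$ consist of the tables with at most $N(\sigma)$ labels that are solved by BLP, up to renaming labels.

Consider the subclasses of $\mathcal C$ that are closed under inverse homomorphisms and disjoint unions. Every $A\in\mathcal C$ belongs to one, namely $\mathrm{CSP}(A)$, and hence to a maximal one. Each maximal subclass $\mathcal D$ equals $\mathrm{CSP}(B_{\mathcal D})$, where $B_{\mathcal D}$ is an $\omega$-saturated elementary extension of the disjoint union of its members. If every $B_{\mathcal D}$ is orientable, then (a) holds.

Otherwise, apply Theorem 10 to some $B_{\mathcal D}$. View each sentence $s\in\Sigma$ as a finite structure, so that $s\notin\mathcal D$. There is $A_s\in\mathcal D$ with $A_s\sqcup s\notin\mathcal C$. Indeed, otherwise the structures that map to $A\sqcup s$ for some $A\in\mathcal D$ would form a larger subclass.

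Let $A_0$ be the disjoint union of the $A_s$, with weight $\lambda|E|+1$ on each atom. We claim that
$$\mathrm{del}_{\mathcal C}(A_G\sqcup A_0)=\lambda|E|-\ell\cdot \mathrm{mc}(G).$$
The upper bound is attained within $\mathcal D$. An optimal deletion therefore leaves $A_0$ intact, so all sentences of $\Sigma$ are false in what remains of $A_G$. Evaluating $A_G$ in this remaining structure gives the lower bound. Since Max-Cut is NP-hard to approximate to within $\varepsilon|E|$ for some $\varepsilon>0$ [10], (b) follows.

### 3.2 Proof of Theorem 10

**Lemma 14.** *If $B$ is not orientable, then there are an integer-valued expressible function $h(p,x,y)\ge0$ and a tuple $p$ lying in a type, such that the digraph $H=\{(x,y)\mid h(p,x,y)=0\}$ is bipartite and has an infinite directed walk. Here $x$ and $y$ are tuples of the same length.*

*Proof.* Join two ordered extreme pairs if one is a projection of the other. An orientation exists unless some ordered pair is connected to its reverse. So there is a chain of ordered extreme pairs $(\alpha_i,\beta_i)$ on sets $S_0,\dots,S_m=S_0$, with $(\alpha_0,\beta_0)=(\alpha,\beta)$ and $(\alpha_m,\beta_m)=(\beta,\alpha)$.

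Unroll the chain: for each variable, use a separate copy for each maximal interval of indices $i$ for which it belongs to $S_i$. The copies of $S_0$ and $S_m$ become $(p,x)$ and $(p,y)$, where $p$ lists the variables common to all $S_i$. Require the copy of each $S_i$ to lie in a closed set whose types are $\alpha_i$ and $\beta_i$. Projecting to $(p,x,y)$ gives a closed set $H_0$.

A type on the unrolled variables projects either to all the $\alpha_i$ or to all the $\beta_i$. Hence in every type of $H_0$, one of $(p,x),(p,y)$ lies in $\alpha$ and the other in $\beta$. Conversely, by Proposition 6(d), each $(p,x)\in\alpha$ extends along the chain to a tuple of $H_0$ with $(p,y)\in\beta$. The same holds with $\alpha$ and $\beta$ exchanged.

Choose pp-formulas $\phi,\phi'$ that hold on $\alpha$ and $\beta$ respectively and have no common solution. Let $f$ be the cost of $\phi(p,x)$ plus the cost of $\phi'(p,y)$, and put $f'(p,x,y)=f(p,y,x)$. On the types of $H_0$, the pair $(f,f')$ equals $(0,t)$ or $(t,0)$, for a fixed integer $t>0$.

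For every other pair of nonnegative integers with $c+c'\le t$, the set $\{f\le c,\ f'\le c'\}$ contains no type of $H_0$. It is a finite union of pp-definable sets, so it is disjoint from $H_0$. By compactness, all these sets are disjoint from some optimal set $X\supseteq H_0$.

Let $h$ be an integer-valued expressible function with minimum $0$ and zero set $\operatorname{argmin}_X(f+f')$. On this set $f=0$ or $f'=0$, so $H$ is bipartite. For $p$ in the projection of $\alpha$, the extensions found above give an infinite directed walk. $\square$

We fix $p$ and omit it from the notation. In Steps 1 and 2 all points range over the set $X$ of vertices that have an out-neighbour in $H$. This set is optimal once $p$ is fixed.

**Step 1: a distance.** Put $e(x,y)=\min_z\,(h(x,z)+h(y,z))$, where $z$ is unrestricted, and define
$$d_n(x,y)=\min\Big\{\sum_{i=1}^ne(z_{i-1},z_i)\ \Big|\ z_0=x,\ z_n=y\Big\}.$$
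These functions are expressible, symmetric, nonnegative, integer-valued and nonincreasing in $n$. They satisfy
$$d_n(x,x)=0,\qquad d_{m+n}(x,z)\le d_m(x,y)+d_n(y,z).$$
If $d_n(x,y)=0$, then $x$ and $y$ are joined by an undirected walk of even length in $H$.

Next define
$$r_{n,k}(x,y)=\min\Big\{\sum_{i=1}^k\big(d_n(z_{i-1},z_i')+h(z_i',z_i'')+d_n(z_i'',z_i)\big)\ \Big|\ z_0=x,\ z_k=y\Big\},$$
and put $\theta(k)=\min_{n,x}r_{n,k}(x,x)$. We have $\theta(1)\ge1$ because $H$ is bipartite. We also have $\theta(k)\le\max h$, because a directed walk can be closed up by paying for one step. So we can fix $k$ with $\theta(2k)<2\theta(k)$.

The symmetric functions $g_n(x,y)=r_{n,k}(x,y)+r_{n,k}(y,x)$ are nonincreasing in $n$, and their least value over all $n$ is $\theta(2k)$. Put
$$L=\min\{d_n(x,y)\mid n\ge1,\ g_n(x,y)=\theta(2k)\}.$$
Then $L\ge1$. Indeed, if $d_n(x,y)=0$ then $r_{2n,k}(x,x)$ is at most both $r_{n,k}(x,y)$ and $r_{n,k}(y,x)$, so $g_n(x,y)\ge2\theta(k)$. By monotonicity,
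$$g_n(x,y)=\theta(2k)\quad\Longrightarrow\quad d_m(x,y)\ge L\ \text{ for all }m. \tag{3}$$

**Step 2: a choice between two points.** Call $(a,b,x,y)$ an *$n$-frame* if $g_n(a,b)=g_n(x,y)=\theta(2k)$ and
$$d_n(a,b)=d_n(x,y)=d_n(a,x)+d_n(x,b)=d_n(a,y)+d_n(y,b)=L.$$
By (3), these equalities can be written as upper bounds. So being an $n$-frame is a finite disjunction of pp-conditions. If $(a,b,x,y)$ is an $n$-frame, then so is $(b,a,y,x)$. Also, (3) and the triangle inequality give
$$d_m(a,x)\ge d_n(a,x)\ \text{ for all }m. \tag{4}$$

For some $n$ there are $n$-frames with $d_n(x,b)=0$, namely those of the form $(a,b,b,a)$. Hence there is one that lies, together with $p$, in a type, and it has $d_n(a,x)=L>0$. Choose $n$ and an $n$-frame $(a,b,a',b')$ that lies, together with $p$, in a type, so that $\ell=d_n(a,a')$ is positive and as small as possible.

By symmetry and minimality, $d_n(b,b')$ is zero or at least $\ell$. If it were zero, then $d_{2n}(a',b')\le L-\ell$, contrary to (3). Therefore
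$$d_n(a',b)=L-\ell,\qquad d_n(a,b')\le L-\ell. \tag{5}$$

By (4), $d_n(a,x)+d_n(x,a')\ge\ell$ for all $x$. Let $J$ be the set of pairs $(x,y)$ for which equality holds and $(a,b,x,y)$ is an $n$-frame. It contains $(a,b)$ and $(a',b')$.

We claim that every $(x,y)\in J$ is *left*, meaning $d_n(a,x)=0$, or *right*, meaning $d_n(x,a')=0$. Otherwise, for some $0<c<\ell$, there is an $n$-frame $(a,b,x,y)$ with $d_n(a,x)\le c$ and $d_n(x,a')\le\ell-c$. We can choose it so that $(p,a,b,a',b',x,y)$ lies in a type. Minimality of $\ell$ then gives $d_n(a,x)=0$. Thus $d_{2n}(a,a')<\ell$, contrary to (4).

Now let $(x,y),(x',y')\in J$. Then $d_{3n}(x',x)\le\ell$, and $d_{2n}(x',x)=0$ if both pairs are left or both are right. Applying (3) to $(x',y')$ gives
$$d_n(x,y')\ge L-\ell,\quad\text{and}\quad d_n(x,y')\ge L\ \text{ if both are left or both are right.} \tag{6}$$

**Step 3: the reduction.** Put $q=(p,a,b,a')$ and $z=(x,y)$. Take an integer-valued expressible function $j_1(q,z)$ that is nonnegative at our $q$ and vanishes exactly when $(a,b,x,y)$ is an $n$-frame. It is obtained by adding the defining conditions with suitable weights, since each condition asks for a lower bound to be attained. For a large integer $K_0$, put
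$$j(q,z)=K_0\,j_1(q,z)+d_n(a,x)+d_n(x,a')-\ell.$$
The expressions that define these functions can be evaluated in any structure, and their values always lie in a fixed finite range.

We need three facts: $j(q,\cdot)\ge0$, every zero of $j(q,\cdot)$ is left or right, and (6) holds for these zeros. In any structure, they follow if none of the following finitely many conditions has a solution at $q$:

- $j_1\le-1$;
- $j_1\le0$, $d_n(a,x)\le c$ and $d_n(x,a')\le c'$, where $c+c'\le\ell$ and $(c,c')\ne(0,\ell),(\ell,0)$;
- two pairs with $j\le0$ violate one of the inequalities (6).

Each condition is a finite disjunction of pp-formulas $\chi(q)$, and all these formulas are false at our tuple $q$. This tuple lies in a type. By Proposition 6(c), there is a pp-formula $\psi$, true at $q$, such that every sentence $\exists q\,(\psi\wedge\chi)$ is false in $B$. Let $\Sigma$ be the set of these sentences.

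For a graph $G=(V,E)$, introduce variables $q$, and $z_v=(x_v,y_v)$ for $v\in V$. For a large constant $K$, consider
$$\sum_{vw\in E}\Big(K^2\operatorname{cost}_\psi(q)+Kj(q,z_v)+Kj(q,z_w)+d_n(x_v,y_w)\Big). \tag{7}$$
Expanding the functions with fresh auxiliary variables gives an instance $A_G$ of total weight $O(|E|)$. Its objective differs from (7) by a constant times $|E|$.

Evaluate (7) in a structure in which all sentences of $\Sigma$ are false. If $\psi(q)$ fails, every summand is at least $L$. If $\psi(q)$ holds, a summand is at least $L$ unless $j$ vanishes at both ends. Assign each zero of $j$ to the left or the right side, and the other vertices arbitrarily. By (6), the sum is at least $L|E|-\ell\cdot\mathrm{mc}(G)$.

In $B$ this value is attained. Take our tuple $q$, and put $z_v=(a,b)$ on one side of a maximum cut and $z_v=(a',b')$ on the other. Then use (5). This proves Theorem 10.

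### 3.3 Proof of Theorem 11

**Lemma 23** below is not needed for this theorem; we only use Lemma 7 and the orientation.

**Lemma 15.** *Let $B$ be orientable, and let $S_1,S_2,S_3$ be disjoint. Any three types on $S_1\cup S_2$, $S_2\cup S_3$ and $S_1\cup S_3$ that agree on the sets $S_i$ have a common extension.*

*Proof.* Let $Z$ be the closed set of tuples that have the prescribed types on $S_1,S_2,S_3$. A type in $Z$ has a *triple* $(\alpha,\beta,\gamma)$ of projections to the three unions. By Proposition 6(d), any two entries of a triple can be prescribed.

Suppose that a compatible triple $(\alpha,\beta,\gamma)$ does not occur. By compactness, there are pp-formulas true on $\beta$ and on $\gamma$ that cannot both hold, in $Z$, together with $\alpha$. Give them disjoint sets of quantified variables, and let $F$ be the set of their atoms.

Choose a maximal $F_0\subseteq F$ that is satisfiable in $Z$ together with $\alpha$, and choose $t\in F\setminus F_0$. The whole of $F$ is satisfiable in $Z$. So (S) gives an extreme pair $\{\zeta,\zeta'\}$ in which $\zeta$ projects to $\alpha$ and $\zeta'$ satisfies $F_0\cup\{t\}$. Let $(\alpha',\beta,\gamma)$ be the triple of $\zeta'$, redefining $\beta$ and $\gamma$. Then $\{\alpha,\alpha'\}$ is an extreme pair. The triple $(\alpha,\beta,\gamma)$ still does not occur, since a tuple realizing it could be extended to satisfy $F_0\cup\{t\}$.

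Now apply Lemma 7 three times.

1. Fix the third entry to $\gamma$ and restrict the first to $\{\alpha,\alpha'\}$. We get an extreme pair with triples $(\alpha',\beta,\gamma)$ and $(\alpha,\beta',\gamma)$, where $\beta'\ne\beta$.
2. Fix the second entry to $\beta$ and restrict the first to $\{\alpha,\alpha'\}$. We get an extreme pair with triples $(\alpha',\beta,\gamma)$ and $(\alpha,\beta,\gamma')$, where $\gamma'\ne\gamma$.
3. Fix the first entry to $\alpha$ and restrict the others to the extreme pairs $\{\beta,\beta'\}$ and $\{\gamma,\gamma'\}$. Starting from the triple $(\alpha,\beta',\gamma)$, we get an extreme pair whose other triple has second entry $\beta$. That triple must be $(\alpha,\beta,\gamma')$.

Reversing the orientation if necessary, assume $\alpha\to\alpha'$. The first pair gives $\beta'\to\beta$, and the second gives $\gamma'\to\gamma$. Then the third pair cannot be directed. $\square$

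Theorem 11 follows by induction on $|V|$. Suppose that we have a suitable type on $\{v_1,\dots,v_m\}$, and let $w$ be a new variable. Construct types on $\{v_1,\dots,v_i,w\}$ for $i=1,\dots,m$, applying Lemma 15 to the sets $\{v_1,\dots,v_{i-1}\}$, $\{v_i\}$ and $\{w\}$.

### 3.4 Proof of Theorem 12

Fix an orientation. Let $v$ be a variable, $S$ a set of other variables, and $F$ a set of atoms, each containing $v$ and a variable of $S$. Put $g_F=\bar f$, where $f$ counts the false atoms of $F$. Thus $g_F(\alpha,\beta)$ is defined for types $\alpha$ on $v$ and $\beta$ on $S$, and it satisfies (2).

For a closed set $C$, write $\alpha\preceq_C\alpha'$ if there is a directed path of extreme pairs, possibly of length zero, from $\alpha$ to $\alpha'$ inside $C$.

**Lemma 16.** *Let $g_F(\alpha,\beta)>0$. Let $C\ni\alpha$ and $C'\ni\beta$ be closed sets such that $g_F(\cdot,\beta)$ has a zero in $C$ and $g_F(\alpha,\cdot)$ has a zero in $C'$. Then there are $\alpha'\in C$ and $\beta'\in C'$ such that $g_F(\alpha',\beta)$ and $g_F(\alpha,\beta')$ are both smaller than $g_F(\alpha,\beta)$, and*
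$$\text{either}\quad\alpha'\to\alpha,\ \beta\to\beta'\qquad\text{or}\qquad\alpha\to\alpha',\ \beta'\to\beta.$$

*Proof.* Take a largest $F_0\subseteq F$ with $g_{F_0}(\alpha,\beta)=0$, and add one more atom of $F$ to get $F_1$. Apply (S), first with the type on $S$ fixed and then with the type on $v$ fixed. We get extreme pairs $\{\alpha,\alpha'\}\subseteq C$ and $\{\beta,\beta'\}\subseteq C'$ with $g_{F_1}(\alpha',\beta)=g_{F_1}(\alpha,\beta')=0$. This gives the required decrease of $g_F$. If both pairs were directed away from $(\alpha,\beta)$, or both towards it, then (2) would give $g_{F_1}(\alpha,\beta)=0$, a contradiction. $\square$

The next lemma produces common upper bounds.

**Lemma 17.** *Let $C$ be a closed set of types on $v$, all of which satisfy $\exists S\bigwedge F$. Put $N(\beta)=\{\alpha\in C\mid g_F(\alpha,\beta)=0\}$, and suppose that $N(\beta)\ne\emptyset$. For every $\alpha\in C$ there are $\alpha_0\in N(\beta)$ and $\alpha^*\in C$ with $\alpha\preceq_C\alpha^*$ and $\alpha_0\preceq_C\alpha^*$.*

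*Proof.* We use induction on $g_F(\alpha,\beta)$. If it is zero, take $\alpha_0=\alpha^*=\alpha$. Otherwise apply Lemma 16 with the closed set $C'=\{\beta'\mid N(\beta')\neq\emptyset\}$. If $\alpha\to\alpha'$, apply the induction hypothesis to $(\alpha',\beta)$.

If $\beta\to\beta'$, apply it to $(\alpha,\beta')$. We get $\alpha_1\in N(\beta')$ and a common upper bound $\alpha^*$ of $\alpha$ and $\alpha_1$. Consider the closed set of types that satisfy $F$ and project into $C$ and into $\{\beta,\beta'\}$. It contains a type over $(\alpha_1,\beta')$. By Lemma 7, this type forms an extreme pair with a type over some $(\alpha_0,\beta)$, where $\alpha_0\in N(\beta)$. Since $\beta\to\beta'$, either $\alpha_0=\alpha_1$ or $\alpha_0\to\alpha_1$. So $\alpha_0\preceq_C\alpha^*$. $\square$

The *profile* of a type on one variable lists the one-variable atoms that it satisfies, and the bundles $F$ for which it satisfies $\exists w\bigwedge F$. The number of profiles is bounded in terms of $\sigma$. For a bundle $F$ on $(v,w)$, let $Z_F$ be the zero set of $g_F$. We view it as a Boolean matrix indexed by types on $v$ and on $w$.

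**Lemma 18.** *The numbers of distinct rows and of distinct columns of $Z_F$ are bounded in terms of $\sigma$.*

*Proof.* We use induction on $|F|$, the case $F=\emptyset$ being trivial. Let $F=F_0\cup\{t\}$. Partition the types on $v$ by their profile and their row in $Z_{F_0}$. Partition the types on $w$ by their profile and their column in $Z_{F_0}$. There are boundedly many classes. It suffices to show that, for any two classes $P$ and $Q$, the set $(P\times Q)\setminus Z_F$ is a union of two rectangles. Then each block has at most four distinct rows and columns.

Assume that $P\times Q$ meets $Z_F$, as otherwise there is nothing to prove. Then $P\times Q\subseteq Z_{F_0}$. Moreover, by the definition of profiles, every type in $P$ has a nonempty row in $Z_F$, and every type in $Q$ has a nonempty column.

Let $C$ consist of the types that satisfy all formulas in the profile of $P$ and are $Z_{F_0}$-related to all of $Q$. Let $C'$ consist of the types that satisfy all formulas in the profile of $Q$ and are $Z_{F_0}$-related to all of $C$. These sets are closed, $P\subseteq C$, $Q\subseteq C'$, and
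$$g_F\le1\quad\text{on }C\times C'. \tag{8}$$

Let $(\alpha,\beta)\in(P\times Q)\setminus Z_F$. Apply Lemma 16 with no restriction on the types. It gives $(\alpha',\beta),(\alpha,\beta')\in Z_F$. Call $(\alpha,\beta)$ *high* if they can be chosen with $\alpha'\to\alpha$ and $\beta\to\beta'$, and *low* otherwise. We claim that
$$(\alpha_1,\beta_1)\text{ and }(\alpha_2,\beta_2)\text{ are high}\quad\Longrightarrow\quad(\alpha_1,\beta_2)\notin Z_F. \tag{9}$$

Let $\beta_2\to\beta_2'$ with $(\alpha_2,\beta_2')\in Z_F$, and put
$$U=\{\alpha\mid g_F(\alpha,\beta_2)-g_F(\alpha,\beta_2')\ge1\}.$$
By (2), a directed path that starts in $U$ stays in $U$.

The column of $\beta_2$ in $Z_F$ is closed and does not contain $\alpha_2$. So some pp-formula $\phi(v)$ is true on $\alpha_2$ and false on that column. Take a type that projects to $\alpha_2$ on $v$ and to $\beta_2'$ on $w$, and that satisfies $F$ and all atoms of $\phi$. Let $S$ consist of $w$ and the quantified variables of $\phi$, and let $\beta$ be the projection of this type to $S$. Let $F'$ consist of $F$ and the atoms of $\phi$ that join $v$ to $S$.

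We apply Lemma 17 to $F'$, $C$ and $\beta$. All atoms are binary, so $\exists S\bigwedge F'$ is a conjunction of formulas from the profile of $\alpha_2$. It therefore holds throughout $C$. The set $N(\beta)$ contains $\alpha_2$. Each of its types satisfies $\phi$ and is $Z_F$-related to $\beta_2'$, so $N(\beta)\subseteq U$. The lemma gives $\alpha^*\in U$ with $\alpha_1\preceq_C\alpha^*$. In particular, $g_F(\alpha^*,\beta_2)\ge1$.

Now exchange $v$ and $w$, reverse the orientation, and argue in the same way from $(\alpha_1,\beta_1)$. This gives $\beta_*\preceq_{C'}\beta_2$ with $g_F(\alpha_1,\beta_*)\ge1$. Summing (2) along the two paths and using (8), we obtain
$$2\le g_F(\alpha_1,\beta_*)+g_F(\alpha^*,\beta_2)\le g_F(\alpha_1,\beta_2)+g_F(\alpha^*,\beta_*)\le g_F(\alpha_1,\beta_2)+1.$$
This proves (9).

By (9), the high entries lie in a rectangle that is disjoint from $Z_F$. Reversing the orientation gives the same for the low entries. $\square$

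To prove Theorem 12, it remains to show that two types $\alpha,\alpha'$ with the same profile and the same row in every $Z_F$ are equal.

Let $\phi(v)$ be a pp-formula true on $\alpha$. Choose a type $\zeta$ on all its variables that extends $\alpha$ and satisfies all its atoms. Keep the projections of $\zeta$ to the variables and pairs that do not contain $v$, and give $v$ the type $\alpha'$. For each other variable $w$, choose a type on $\{v,w\}$ that projects to $\alpha'$ and $\zeta|_w$ and satisfies the bundle of $\phi$ between $v$ and $w$. This is possible because the rows agree. By Theorem 11, $\alpha'$ satisfies $\phi$. Proposition 6(c) now gives $\alpha'=\alpha$.

### 3.5 Proof of Theorem 13

Let $T$ be the finite set of types on one variable. Every closed subset of $T$ is now the set of types of an optimal set. Let $\mathcal U\subseteq\mathbb Q^T$ be the cone of expressible functions of one variable. Choose a basis of its linear span inside $\mathcal U$, and let $f_0$ be the sum of this basis. For every $f\in\mathcal U$, we have $Kf_0-f\in\mathcal U$ for large $K$.

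Add $\varepsilon f_0$ to every $c_v$ in (1). By continuity, it suffices to prove that BLP is exact for each rational $\varepsilon>0$. Let $\mu$ be a rational optimal solution whose support contains the supports of all optimal solutions.

**Lemma 19.** *(a) For each pair $v,w$ there is an expressible function $f_{vw}\ge0$ such that the zero set of $\bar f_{vw}$ is $\operatorname{supp}\mu_{vw}$.*

*(b) Each set $\operatorname{supp}\mu_v$ is closed, and the restrictions of the functions of $\mathcal U$ to it form a linear space.*

*Proof.* Let $m$ be a common denominator of $\mu$. We build a new instance. The copies of $v$ are the sequences in $T^m$ with empirical distribution $\mu_v$. A copy of $v$ and a copy of $w$ form a copy of the pair $\{v,w\}$ if their joint empirical distribution is $\mu_{vw}$. Divide each term of the objective equally among the copies of its variable or pair.

Permutations of the $m$ positions act transitively on the copies of each variable and of each pair. Hence averaging any labelling of the new instance gives a feasible BLP solution of the same cost. For each $i$, labelling every sequence by its $i$-th entry gives $\mu$. So the new optimum equals the BLP value.

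The labels taken by a fixed copy of $v$ in optimal labellings are exactly those of $\operatorname{supp}\mu_v$. They all occur in the $m$ labellings just described, and no others occur by the choice of $\mu$. The same holds for pairs.

By Theorem 11, minimizing over labellings is the same as minimizing over assignments in $B$. Minimize over all variables except one copy of $\{v,w\}$, and subtract the optimum. This proves (a).

Doing the same for one copy of $v$ gives a function $\varepsilon'f_0+f_1$, with $\varepsilon'>0$ and $f_1\in\mathcal U$, whose set of minimizers is $\operatorname{supp}\mu_v$. On this set, $-f$ differs by a constant from $(Kf_0-f)+(K/\varepsilon')f_1\in\mathcal U$. This proves (b). $\square$

Consider families of closed sets $X_v\subseteq\operatorname{supp}\mu_v$ for which each relation
$$\rho_{vw}=\operatorname{supp}\mu_{vw}\cap(X_v\times X_w)$$
projects onto both $X_v$ and $X_w$. The supports themselves form such a family. Choose a minimal one.

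We will show that $\rho_{vw}=X_v\times X_w$ for all $v,w$. Any choice of labels $\alpha_v\in X_v$ then gives an integral solution supported inside $\mu$. The solution $\mu$ is a convex combination, with positive weight on this integral solution, of it and another feasible solution. Hence the integral solution is optimal, which proves Theorem 13.

Call a nonempty $W\subseteq X_v$ an *upper set* if the following hold:

- the function $[\alpha\notin W]$ on $X_v$ is the restriction of a function in $\mathcal U$;
- every extreme pair in $X_v$ with exactly one type in $W$ is directed into $W$.

**Lemma 20.** *The only upper set of $X_v$ is $X_v$ itself.*

*Proof.* First, a closed set $K\subseteq X_v$ that meets two upper sets $W,W'$ meets their intersection. Otherwise the minimizers of $[\alpha\notin W]+[\alpha\notin W']$ on $K$ form the disjoint union of $K\cap W$ and $K\cap W'$. Lemma 7 then gives an extreme pair between the two parts, which would have to be directed both ways. By induction, a closed set that meets every upper set meets the intersection $X_v'$ of all of them.

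Second, the image $W'$ of an upper set $W\subseteq X_v$ under $\rho_{vw}$ is an upper set of $X_w$. Its cost function is obtained by minimizing $[\alpha\notin W]$ subject to $\rho_{vw}$. Let $\{\beta,\beta'\}\subseteq X_w$ be an extreme pair with $\beta\in W'$ and $\beta'\notin W'$. Consider the zeros of $f_{vw}$ that project into $X_v\times\{\beta,\beta'\}$, and minimize
$$[\,\zeta|_v\notin W\,]+[\,\zeta|_w=\beta\,]$$
over them. The minimizers are of two kinds, and both occur: those over $W\times\{\beta\}$ and those over $(X_v\setminus W)\times\{\beta'\}$. Lemma 7 gives an extreme pair with one type of each kind. Its projection to $v$ is directed into $W$, so $\beta'\to\beta$.

Finally, let $\alpha\in X_v'$. Its set of $\rho_{vw}$-neighbours is closed. By the second step it meets every upper set of $X_w$, and by the first step it meets $X_w'$. So $(X_v')$ is another family of the kind considered, and minimality gives $X_v'=X_v$. $\square$

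We also need that any two types $\beta,\beta'$ of a closed set $K\subseteq T$ are connected by extreme pairs in $K$. This follows by induction on $|K|$. If $\beta\neq\beta'$, take a pp-formula true on $\beta'$ and false on $\beta$. Apply (S) to a maximal subset of its atoms that is satisfiable at $\beta$. We get an extreme pair $\{\beta,\beta''\}\subseteq K$ such that $\beta''$ and $\beta'$ satisfy a pp-formula that $\beta$ does not. They therefore lie in a smaller closed set.

Now suppose that $g=\bar f_{vw}$ does not vanish on $X_v\times X_w$. It is nonnegative and has a zero in every row and column, so it is not a sum of two unary functions. By connectivity, there is an extreme pair $\beta\to\beta'$ in $X_w$ for which
$$\delta(\alpha)=g(\alpha,\beta')-g(\alpha,\beta)$$
is not constant on $X_v$. Let $\delta_1<\delta_2$ be its two smallest values, and let $W=\{\alpha\in X_v\mid\delta(\alpha)=\delta_1\}$.

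By (2), $\delta$ is nonincreasing along directed extreme pairs. So every extreme pair with exactly one type in $W$ is directed into $W$. Moreover,
$$\min\{g(\alpha,\beta')-\delta_2,\ g(\alpha,\beta)\}-g(\alpha,\beta)=(\delta_2-\delta_1)\big([\alpha\notin W]-1\big).$$
Both terms on the left are in $\mathcal U$. By Lemma 19(b), their difference is the restriction of a function in $\mathcal U$. Thus $W$ is a proper upper set, contrary to Lemma 20. This completes the proof of Theorem 13, and with it the proof of Theorem 3.

## 4 Three-valued cost functions

Theorem 12 is specific to costs in $\{0,1\}$. With a third value, a language solved by BLP can distinguish infinitely many labels. The example below is a $k$-submodular relaxation in the sense of [11].

### 4.1 Proof of Theorem 5

Let $D=\mathbb Z\cup\{\bot\}$. Let $d$ be the path metric of the star with centre $\bot$ and leaves $\mathbb Z$, and put $\bot+1=\bot$. The language consists of
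$$f(x,y)=d(x+1,y),\qquad f_0(x)=d(x,0),\qquad f_W(x)=[x\in W].$$

Consider an optimal labelling of an instance with $n$ variables. Join two variables with integer labels if they occur in an $f$-term of cost $0$. Relabel by $\bot$ every connected component that has no $f_0$-term of cost $0$. No term increases, and all remaining integer labels lie in $[-n,n]$. So we may restrict the domain to $\{\bot\}\cup\{-n,\dots,n\}$.

On this domain all three functions are $k$-submodular [11]. That is, they admit the symmetric fractional polymorphism with equal weights on the following two operations. Both are idempotent and send two distinct integers to $\bot$. On an integer and $\bot$, the first returns $\bot$ and the second returns the integer. By Theorem 2, BLP computes the optimum in polynomial time, given $W\cap\{0,\dots,n\}$.

Conversely, the instance
$$f_0(x_0)+\sum_{j=1}^{i}f(x_{j-1},x_j)+f_W(x_i)$$
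has optimum $0$ exactly when $i\notin W$. $\square$
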